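\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\DeclareMathOperator{\dist}{dist}

\title{Linear Convergence without a Bundle:\\ Piecewise Smooth Convex Optimization\\ with a Fixed Number of Stored Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conjugate gradient methods are applied to the Moreau--Yosida regularization of a nonsmooth convex function in the hope of obtaining fast convergence with only a few stored vectors. For a function with $m$ unknown smooth pieces, however, the known global linear rates that count every oracle call, and that depend neither on the dimension nor on how the pieces meet, require about $m$ stored subgradients. We prove that this storage is unnecessary. A randomized method that keeps a fixed number of vectors and scalars evaluates the regularization, for a suitable value of its parameter, to accuracy $\varepsilon$ with $m^{O(1)}\log(1/\varepsilon)$ expected oracle calls. It minimizes the function with $m^{O(1)}\sqrt{\kappa}\log\kappa\,\log(1/\varepsilon)$ expected calls under quadratic growth, where $\kappa$ is the condition number, and at the accelerated rate of smooth convex optimization, up to a logarithm, in general. The bounds are global and independent of the dimension, and no nondegeneracy is assumed. The method encodes a bundle in a pair of directions, found by a random walk, and recovers it by line searches. The exponent of $m$ is large, so the contribution is a complexity theorem and not a practical solver.
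\end{abstract}

\section{Introduction}

The conjugate gradient (CG) method \cite{hs} minimizes a convex quadratic as fast as a method that remembers all past gradients, although it keeps only a few vectors. Since the conjugate subgradient methods of Wolfe \cite{wolfe} and Lemar\'echal \cite{lem}, a comparable economy has been sought for the problem
\begin{equation}\label{prob}
f^\star=\min_{x\in\R^n}f(x),
\end{equation}
where $f:\R^n\to\R$ is convex but not differentiable, and an oracle returns $f(x)$ and one subgradient $f'(x)$.

One approach runs a CG iteration on the Moreau--Yosida regularization (MYR)
\begin{equation}\label{myr}
F(x)=\min_{z\in\R^n}\varphi_x(z),\qquad \varphi_x(z)=f(z)+\frac1{2\lambda}\norm{z-x}^2 ;
\end{equation}
see Yuan, Wei, and Li \cite{ywl}. Our starting point is the Wolfe-type spectral CG method of Jauny and Kumar \cite{jk}, for which an R-linear rate is given when $f$ is strongly convex. That rate counts outer iterations. Each iteration asks for increasingly accurate solutions of the nonsmooth problem \eqref{myr}, and the analysis does not account for the oracle calls or the storage that these require.

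When every call is counted, a dimension-free linear rate is impossible for general strongly convex functions \cite{ny,nesterov}. It becomes possible when $f$ consists of finitely many smooth pieces, even unknown ones. Suppose that there are $m$ pieces with $L$-Lipschitz gradients and that $f$ has quadratic growth with modulus $\mu$. Zhang and Sra \cite{zs} proved global linear convergence of bundle-level methods in this setting. Lin and Zhang \cite{lz1,lz2} obtained the accelerated bound $O(m(1+\sqrt{L/\mu})\log(1/\varepsilon))$. These guarantees do not depend on the angles at which the pieces meet, but they require a bundle of at least $m$ subgradients. It is noted in \cite[Remark 4.1]{lz2} that the analysis does not show such a requirement to be necessary. The local method of Han and Lewis \cite{hl} likewise keeps one point for each piece.

Weaker guarantees are known with few vectors. Aggregation \cite{kiwiel} reduces a bundle to two cuts, but the resulting bound for nonsmooth functions with quadratic growth is $O(1/\varepsilon)$ \cite{dg}. The method of Davis and Jiang \cite{dj}, which also covers nonconvex functions, needs $O(\log^3(1/\varepsilon))$ calls. That bound is local and assumes an active manifold, and its constant depends on how sharply $f$ grows away from the manifold.

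It is therefore natural to ask whether the guarantees of a full bundle can be obtained with the storage of CG. We show that they can, up to a factor polynomial in $m$ and a logarithm. Our contributions are as follows.
\begin{enumerate}
\item[(i)] We compute the inexact proximal points required in \cite{jk}, for $\lambda=1/(m^{O(1)}L)$, at a linear rate and with a fixed number of stored vectors and scalars (Theorem~\ref{thm:prox}).
\item[(ii)] With the same storage, we solve \eqref{prob} from a starting point within distance $R$ of a minimizer in $m^{O(1)}R\sqrt{L/\varepsilon}$ expected calls, up to logarithms (Theorem~\ref{thm:global}).
\item[(iii)] Under quadratic growth, the expected number of calls is
\[
m^{O(1)}\Big[\sqrt\kappa\,\log\kappa\,\log\Big(2+\frac{\mu R^2}{\varepsilon}\Big)+\log\Big(2+\frac{G}{LR}\Big)\Big],\qquad \kappa=2+\frac L\mu ,
\]
where $G$ measures the size of the subgradients (Theorem~\ref{thm:linear}). We assume neither strict complementarity, nor independence of the active gradients, nor uniqueness of the minimizer.
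\end{enumerate}
To our knowledge, no bounds of this form were known for any method that stores $o(m)$ vectors. Our parameters are chosen to keep the proofs short. They give the exponent $224$ for $m$, whereas a full bundle gives the exponent $1$.

The main idea is to let the oracle hold the bundle. Two vectors $c,d$ define a planar projection of the set of normalized cutting planes. Line searches along the directions $\pm(c+\beta d)$ return the cuts on the boundary of this projection, as often as we need them. If these cuts do not suffice for a step, we obtain a direction nearly orthogonal to all of them and add it to $c$ with a random sign. The visible cuts then stay in place while the hidden ones move. The difficulty is that unknown pieces may have the same projection and keep replacing one another. Lemma~\ref{lem:walk} shows that a second, slower walk of $d$ resolves this in polynomially many steps.

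Several ingredients are classical. Planar projections underlie the parametric simplex method \cite{gs}, and walks orthogonal to tight constraints come from discrepancy minimization \cite{lm}. We also use Dinkelbach's iteration \cite{dink}, the relaxation method \cite{ms}, the method of centers \cite{huard,renegar}, and the inexact accelerated proximal point method \cite{guler,slb,lmh}. The trade-off between memory and oracle calls was raised for general convex functions in \cite{ws}. The known lower bounds count bits, and they are polynomial for first-order oracles \cite{mssv} and superpolynomial for separation oracles \cite{blanchard}. They do not conflict with our results.

Section~\ref{sec:prelim} states the model and the facts about the MYR that we need. Section~\ref{sec:method} describes the method and proves its global and linear rates.

\section{Preliminaries}\label{sec:prelim}

Throughout, $f$ is convex and has a minimizer $x^\star$. The oracle is a fixed map $x\mapsto(f(x),f'(x))$ with $f'(x)\in\partial f(x)$, so a repeated query receives the same answer.

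\begin{assumption}\label{ass:pw}
There are sets $X_1,\dots,X_m$ covering $\R^n$, called pieces, and a number $L>0$ such that
\[
\norm{f'(z)-f'(z')}\le L\norm{z-z'}\qquad\text{whenever $z$ and $z'$ lie in the same piece.}
\]
\end{assumption}

The pieces are arbitrary sets and are not known to the method, which uses only the upper bounds $m$ and $L$. The main example is a maximum of $m$ convex functions with $L$-Lipschitz gradients, where the oracle returns the gradient of an active function, chosen by any fixed rule. For $z,z'$ in the same piece, convexity gives
\begin{equation}\label{samepiece}
0\le f(z')-f(z)-f'(z)^\top(z'-z)\le (f'(z')-f'(z))^\top(z'-z)\le L\norm{z'-z}^2 .
\end{equation}
In \cite{lz2} only an inequality of this type is assumed, so Assumption~\ref{ass:pw} is somewhat stronger. Since there are finitely many pieces, the number
\begin{equation}\label{defG}
G=\sup_{z\in\R^n}\big\{\norm{f'(z)}-L\norm{z-x^\star}\big\}
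\end{equation}
is finite and nonnegative. The method does not use it.

Let $p(x)$ be the minimizer in \eqref{myr}. The following properties are standard \cite{hul}.
\begin{enumerate}
\item[(i)] $F(x)\ge f^\star$ and $\norm{p(x)-x^\star}\le\norm{x-x^\star}$.
\item[(ii)] For every $z\in\R^n$,
\begin{equation}\label{strong}
\varphi_x(z)\ge F(x)+\frac1{2\lambda}\norm{z-p(x)}^2 .
\end{equation}
\end{enumerate}
As in \cite{jk}, we call $y$ an \emph{$\varepsilon$-proximal point} of $x$ if $\varphi_x(y)\le F(x)+\varepsilon$. By \eqref{strong}, such a point satisfies $\norm{y-p(x)}\le\sqrt{2\lambda\varepsilon}$.

We say that a method has \emph{fixed storage} if the number of vectors of $\R^n$ and scalars that it keeps is bounded by an absolute constant. Vectors may be accessed only through linear combinations, inner products, and oracle calls, as in CG. Arithmetic is exact, and independent uniform random signs are available. In particular, we never pack several numbers into the digits of one. For a positive definite matrix $B$ we write $\norm{w}_B=\sqrt{w^\top Bw}$.

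\section{The Proposed Method}\label{sec:method}

Assumption~\ref{ass:pw} is in force from now on. Set $M=\max\{2m+1,10^5\}$ and
\begin{equation}\label{params}
\begin{gathered}
E=M^{8},\quad K=M^{10},\quad \Gamma=M^{12},\quad \Theta=M^{17},\quad T=M^{44},\quad \Lambda=M^{45},\\
N=4K+2,\qquad \ell=M^{-70},\qquad \lambda=\ell/L .
\end{gathered}
\end{equation}

To minimize $\varphi_x$, we maintain a \emph{state} $(y,\sigma)$, where $y\in\R^n$ and $\sigma>0$. Its \emph{level} is $\tau=\varphi_x(y)+\sigma$. Each step is computed in the scaled variable $w$, which represents the point $y+\sqrt{\lambda\sigma}\,w$. Define $\psi$ and $h$ by
\begin{equation}\label{scaled}
\psi(w)=\frac{\varphi_x(y+\sqrt{\lambda\sigma}\,w)-\varphi_x(y)}{\sigma}=h(w)+\tfrac12\norm w^2 .
\end{equation}
Then $h$ is convex and $h(0)=0$. One oracle call gives $h(w)$ and the subgradient
\[
h'(w)=\sqrt{\lambda/\sigma}\,\big(f'(y+\sqrt{\lambda\sigma}\,w)+(y-x)/\lambda\big).
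\]
On the scaled pieces, $h$ satisfies Assumption~\ref{ass:pw} with constant $\lambda L=\ell$. The linearization error, the cut, and the normalized subgradient at $w$ are
\[
\alpha(w)=h'(w)^\top w-h(w)\ge0,\qquad l_w(z)=h'(w)^\top z-\alpha(w),\qquad v(w)=\frac{h'(w)}{1+\alpha(w)} .
\]
For all $w$ and $z$,
\begin{equation}\label{cut}
h(z)-1\ \ge\ l_w(z)-1=(1+\alpha(w))\big(v(w)^\top z-1\big),
\end{equation}
with equality when $z=w$. We write $\norm q_*=\sup_{w\in\R^n}|v(w)^\top q|$. This is a seminorm.

\subsection{The line search}

Given $q$ with $\norm q\le1$, start from $t=1$ and $v=0$. While $h(tq)>1+\ell$, set
\begin{equation}\label{ls}
v\leftarrow v(tq)\qquad\text{and then}\qquad t\leftarrow 1/(v^\top q).
\end{equation}
Return the final pair $(t,v)$.

\subsection{The implicit bundle}

Given $c,d\in\R^n$, let $v_1,\dots,v_N$ be the vectors returned by the line search along the directions
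\begin{equation}\label{scan}
\pm(c+\beta d),\qquad \beta=-K,-K+1,\dots,K .
\end{equation}
These vectors are not stored. They are recomputed, one at a time, whenever they are needed. Put
\[
B=I+\sum_{j=1}^Nv_jv_j^\top,\qquad \bar v=\sum_{j=1}^Nv_j,\qquad \tilde\psi(w)=\psi(w)+\frac{\bar v^\top w}{\Gamma}.
\]
The procedure $\mathrm{Search}(c,d)$ is a relaxation method for the inequality $\tilde\psi\le-1$, preconditioned by $B$. It starts from $w=0$ and repeats the following steps.
\begin{enumerate}
\item[(S1)] If $\norm w_B>5\Gamma$, or if $w$ has been updated more than $100\Lambda^2\Gamma^2$ times, return a \emph{certificate}.
\item[(S2)] If $\tilde\psi(w)\le-1$, return $w$ as a \emph{trial point}.
\item[(S3)] If $\norm{v(w)}_{B^{-1}}>\Lambda$, set $u^\circ=B^{-1}v(w)/\norm{v(w)}_{B^{-1}}^2$. Let $t$ be the smaller of the step lengths returned by the line search along $u^\circ$ and $-u^\circ$. Return the \emph{direction} $u=tu^\circ/2$.
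\item[(S4)] Set
\[
\gamma=\frac{h'(w)+w+\bar v/\Gamma}{1+\alpha(w)},\qquad w\leftarrow w-\frac{B^{-1}\gamma}{8\Lambda^2}.
\]
\end{enumerate}

\subsection{The direction update}\label{sec:walk}

The pair $(c,d)$ is found by a random walk. A \emph{run} starts with $d=0$ and consists of $E$ epochs. An \emph{epoch} starts with $c=0$ and calls $\mathrm{Search}(c,d)$ up to $T$ times. If a call returns a certificate or a trial point, the walk stops with this output. Otherwise we update
\begin{equation}\label{update}
c\leftarrow c+\xi u\quad\text{after each call},\qquad d\leftarrow d+\xi c/\Theta\quad\text{at the end of the epoch}.
\end{equation}
Each $\xi\in\{-1,1\}$ is a new random sign. If a run ends without stopping, a new run begins.

\subsection{The algorithm}

\begin{algorithm}[H]
\caption{An $\varepsilon$-proximal point with fixed storage}\label{alg:prox}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A center $x$, a tolerance $\varepsilon>0$, and a state $(y,\sigma)$.
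\Statex \textbf{Step 1.} Perform the walk of Section~\ref{sec:walk}. If it returns a trial point $w$, go to Step 3.
\Statex \textbf{Step 2.} If $5\sigma\le\varepsilon$, return $(y,\sigma)$. Otherwise set $\sigma\leftarrow\sigma/2$ and go to Step 1.
\Statex \textbf{Step 3.} Set $b=-\bar v^\top w/\Gamma$ and $\hat w=w/\max\{1,2b\}$. Set $\theta=\frac12$ if $\psi(\hat w/2)\le-\frac14$, and $\theta=\frac1{18m}$ otherwise.
\Statex \textbf{Step 4.} Replace $(y,\sigma)$ by $\big(y+\sqrt{\lambda\sigma}\,\theta\hat w,\ \sigma(1-\psi(\theta\hat w))\big)$ and go to Step 1.
\end{algorithmic}
\end{algorithm}

By \eqref{scaled}, Step 4 leaves the level $\tau$ unchanged. The outer iteration is the accelerated proximal point method. It passes the state from each call of Algorithm~\ref{alg:prox} to the next.

\begin{algorithm}[H]
\caption{One accelerated cycle}\label{alg:outer}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A state $(y_0,\sigma_0)$, a radius $R>0$, and an integer $J\ge1$.
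\Statex \textbf{Initialization:} Set $z_0=y_0$, $\delta=R/(J+1)^2$, and $k=0$.
\Statex \textbf{Step 1.} Set $\theta_k=2/(k+2)$ and $x_k=(1-\theta_k)y_k+\theta_kz_k$.
\Statex \textbf{Step 2.} Call Algorithm~\ref{alg:prox} with center $x_k$, tolerance $\delta^2/(2\lambda)$, and state $(y_k,\sigma_k)$. Let $(y_{k+1},\sigma_{k+1})$ be its output.
\Statex \textbf{Step 3.} Set $z_{k+1}=z_k+(y_{k+1}-x_k)/\theta_k$ and $k\leftarrow k+1$. If $k=J$, return $(y_J,\sigma_J)$. Otherwise go to Step 1.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:storage}
Both algorithms have fixed storage. The vectors $v_j$ are determined by $(x,y,\sigma,c,d)$, so $\bar v$ or a product $Bz$ can be accumulated in one pass over the $N$ line searches. Since $B-I$ has rank at most $N$, the matrix $B$ has at most $N+1$ distinct eigenvalues. Linear CG \cite{hs} therefore solves a system with matrix $B$ exactly in at most $N+1$ such passes. Every procedure uses a fixed number of vectors, scalars, and counters, and the procedures are nested to a fixed depth.
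\end{remark}

\subsection{Global convergence properties}

We first show that the line search finds a nearly extreme normalized subgradient, at a cost that does not depend on the steepness of $f$.

\begin{lemma}\label{lem:ls}
If $\norm q\le1$, the line search makes at most $m+1$ oracle calls. Its output satisfies $v=0$ or $v=v(w)$ for some $w$ with $\norm w\le1$. Moreover,
\begin{equation}\label{lsout}
v^\top q\ge0,\qquad \frac1t=\max\{1,v^\top q\},\qquad \sup_{w\in\R^n}v(w)^\top q\le\frac{1+\ell}{t}.
\end{equation}
\end{lemma}

\begin{proof}
If $w=tq$ is rejected, the equality case of \eqref{cut} gives $t\,v(w)^\top q>1$. Thus \eqref{ls} decreases $t$ and keeps it positive. Every later point $z$ of the search satisfies $v(w)^\top z\le1$, that is, $l_w(z)\le1$. If $z$ lies in the same piece as $w$, then \eqref{samepiece} gives $h(z)\le1+\ell$, and $z$ is accepted. Hence at most $m$ points are rejected. The first two relations in \eqref{lsout} hold by construction. The third follows from \eqref{cut} with $z=tq$, since $h(tq)-1\le\ell$ and $\alpha(w)\ge0$.
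\end{proof}

Next we examine the outputs of Search.

\begin{lemma}\label{lem:search}
Suppose that all directions \eqref{scan} have Euclidean norm at most $1$. Then Search makes $O(M^{135})$ oracle calls, and the following hold.
\begin{enumerate}
\item[(a)] If it returns a certificate, then $\varphi_x(y)-F(x)<5\sigma$.
\item[(b)] If it returns a direction $u$, then
\[
\norm u\le\frac1{2\Lambda},\qquad \max_j|v_j^\top u|\le\frac1{2\Lambda},\qquad \norm u_*\le1,
\]
and $|v(w)^\top u|=\frac12$ for some $w$ with $\norm w\le5\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $O(\Lambda^2\Gamma^2)=O(M^{114})$ iterations. By Remark~\ref{rem:storage} and Lemma~\ref{lem:ls}, each costs $O(N^2m)=O(M^{21})$ calls.

(a) Suppose that $\psi^*=\min\psi\le-5$. We show that no certificate is returned. The minimizer $w^*$ of $\psi$ satisfies $\norm{w^*}^2\le2|\psi^*|$, by strong convexity and $\psi(0)=0$. So $w^\circ=5w^*/|\psi^*|$ satisfies $\psi(w^\circ)\le-5$ and $\norm{w^\circ}^2\le10$. On the segment $[0,w^\circ]$ we have $h\le\psi\le0$. By \eqref{cut}, $v_j^\top z\le1$ for every $z$ on this segment and every $j$.

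If $\bar v^\top w^\circ\ge-4\Gamma$, keep $w^\circ$ and note that $\tilde\psi(w^\circ)\le-5+N/\Gamma\le-4$. Otherwise scale $w^\circ$ down until $\bar v^\top w^\circ=-4\Gamma$, which again gives $\tilde\psi(w^\circ)\le-4$. In both cases $\sum_j|v_j^\top w^\circ|\le2N+4\Gamma$. Therefore
\begin{equation}\label{comparator}
\tilde\psi(w^\circ)\le-4,\qquad \norm{w^\circ}_B\le\sqrt{10}+2N+4\Gamma\le5\Gamma .
\end{equation}

Consider an execution of (S4), and let $\tilde\alpha=\alpha(w)+\frac12\norm w^2$. The vector $\zeta=(1+\alpha(w))\gamma$ is a subgradient of $\tilde\psi$ at $w$, and $\zeta^\top w=\tilde\psi(w)+\tilde\alpha>\tilde\alpha-1$. The subgradient inequality and \eqref{comparator} give $\zeta^\top w^\circ\le\tilde\alpha-4$. Hence $\zeta^\top(w-w^\circ/2)\ge1+\tilde\alpha/2$, and so
\[
\gamma^\top(w-w^\circ/2)\ge\tfrac12 .
\]
Since $B\succeq I$ and $\norm{v_j}_{B^{-1}}\le1$, we also have $\norm\gamma_{B^{-1}}\le\Lambda+5\Gamma+N/\Gamma\le2\Lambda$. The update therefore decreases $\norm{w-w^\circ/2}_B^2$ by at least
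\[
\frac1{8\Lambda^2}-\frac{4\Lambda^2}{64\Lambda^4}=\frac1{16\Lambda^2}.
\]
This quantity is initially at most $25\Gamma^2/4$. Thus there are at most $100\Lambda^2\Gamma^2$ updates, and $\norm w_B\le\norm{w^\circ}_B\le5\Gamma$ throughout. So (S1) never returns.

(b) In (S3) we have $v(w)^\top u^\circ=1$ and $\norm{u^\circ}_B<1/\Lambda$. Since $t\le1$, the definition of $B$ gives the first two bounds. By \eqref{lsout}, $\norm u_*\le(1+\ell)/2\le1$. If $t=1$, the last assertion holds at the current point $w$, for which $\norm w\le\norm w_B\le5\Gamma$. If $t<1$, it holds for the vector returned by the line search that produced $t$.
\end{proof}

The following lemma is the main step. It says that a walk which leaves the boundary of a planar projection in place cannot keep moving the remaining points for long.

\begin{lemma}\label{lem:walk}
Let $A\subset\R^n$ be a nonempty set with $A=-A$ and $|A|\le M$. Consider a full run of the updates \eqref{update}, in which each $u$ is determined by the preceding signs. Suppose that every nonzero $u$ has the following properties.
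\begin{enumerate}
\item[(W1)] $\frac14\le\max_{a\in A}a^\top u\le1$.
\item[(W2)] For each integer $\beta\in[-K,K]$ there is $a'\in A$ such that
\[
a'^\top(c+\beta d)\ge\max_{a\in A}a^\top(c+\beta d)-2\qquad\text{and}\qquad (a'^\top u)^2\le1/T .
\]
\end{enumerate}
Then the probability that all $ET$ vectors $u$ are nonzero is at most $\frac12$.
\end{lemma}

\begin{proof}
Suppose that this probability exceeds $\frac12$. Martingale increments are orthogonal, so at every time of the run and for every $a\in A$,
\begin{equation}\label{moments}
\Ex(a^\top c)^2\le T,\qquad \Ex(a^\top d)^2\le ET/\Theta^2=M^{18}.
\end{equation}
Fix an epoch. Let $c_0=0,c_1,\dots,c_T$ be its values of $c$, and let $k_a=a^\top d$, which is constant during the epoch. The event $\mathcal G=\{\max_a|k_a|\le K\}$ is determined at the start of the epoch. By \eqref{moments} and Chebyshev's inequality, it fails with probability at most $M\cdot M^{18}/K^2=1/M$. Call an ordered pair $(a,a')$ \emph{close} if $|k_a-k_{a'}|\le M$.

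\smallskip
\noindent\textit{Step 1: some point moves far.} Put $\nu(c)=\max_a a^\top c=\max_a|a^\top c|$ and $U=M^{21}$. Let $\vartheta$ be the first index $t$ with $\nu(c_t)\ge U$, and let $\vartheta=T$ if there is none. By (W1), the expected number of nonzero steps up to time $\vartheta$ is at most
\[
16\sum_a\Ex(a^\top c_\vartheta)^2\le16M(U+1)^2 .
\]
So the probability that all $T$ steps are nonzero and $\nu(c_\vartheta)<U$ is at most $16M(U+1)^2/T\le64/M$. It follows that $\mathcal G\cap\{\nu(c_\vartheta)\ge U\}$ has probability at least $\frac12-65/M\ge\frac14$. As $\nu(c_t)$ is a nonnegative submartingale,
\begin{equation}\label{far}
\Ex\big[\mathbf 1_{\mathcal G}\,\nu(c_T)\big]\ge U/4 .
\end{equation}

\smallskip
\noindent\textit{Step 2: the vector $c_T$ separates close pairs.} We work on $\mathcal G$. Define
\[
\eta_a=a^\top c+\tfrac12k_a^2,\qquad S=\log\sum_ae^{\eta_a},\qquad \pi_a=e^{\eta_a-S}.
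\]
Consider one step with $u\ne0$, and put $u_a=a^\top u\in[-1,1]$. We write $\Ex_\xi$ for the expectation over the sign of this step and $\Delta$ for increments. Jensen's inequality and $\cosh s\le1+s^2$ on $[-1,1]$ give
\begin{equation}\label{dS}
\Ex_\xi\Delta S\le\log\sum_a\pi_a\cosh u_a\le\sum_a\pi_au_a^2 .
\end{equation}
For a given $a$, let $\beta$ be an integer nearest to $k_a$, and take $a'$ from (W2). Every element of $A$ satisfies the identity
\[
a^\top(c+\beta d)=\eta_a-\tfrac12(k_a-\beta)^2+\tfrac12\beta^2 .
\]
Applying it to $a$ and $a'$, we obtain
\[
\eta_a-\eta_{a'}\le3-\tfrac12(k_{a'}-\beta)^2 .
\]
Also $\pi_a\le\min\{1,e^{\eta_a-\eta_{a'}}\}$. If $(a,a')$ is not close, then $\pi_a\le\exp(3-\frac12(M-\frac12)^2)\le1/(MT)$. If it is close, we use the bounds
\[
\pi_a\le e^3e^{-|\eta_a-\eta_{a'}|},\qquad u_a^2\le2(u_a-u_{a'})^2+2/T .
\]
Since $\sum_a\pi_a=1$, inequality \eqref{dS} becomes
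\begin{equation}\label{dS2}
\Ex_\xi\Delta S\le\frac3T+2e^3\sum_{(a,a')\text{ close}}e^{-|\eta_a-\eta_{a'}|}(u_a-u_{a'})^2 .
\end{equation}

The function $\omega(s)=\log(1+e^s)$ is $1$-Lipschitz and satisfies $\omega''(s)\ge\frac14e^{-|s|}$. Because $|u_a-u_{a'}|\le2$, Taylor's formula gives
\[
\Ex_\xi\,\Delta\omega(\eta_a-\eta_{a'})\ge\frac1{8e^2}\,e^{-|\eta_a-\eta_{a'}|}(u_a-u_{a'})^2 .
\]
Substituting in \eqref{dS2} and using $16e^5<2400$, we find
\[
\Ex_\xi\Delta S\le\frac3T+2400\sum_{(a,a')\text{ close}}\Ex_\xi\,\Delta\omega(\eta_a-\eta_{a'}).
\]
This also holds when $u=0$. Multiply by $\mathbf 1_{\mathcal G}$, take expectations, and sum over the epoch. Initially $S\le\frac12K^2+\log M$, and finally $S\ge\nu(c_T)$. The total change of $\omega(\eta_a-\eta_{a'})$ is at most $|(a-a')^\top c_T|$. By \eqref{far} and $K^2=U/M$,
\begin{equation}\label{sep}
\Ex\sum_{(a,a')\text{ close}}|(a-a')^\top c_T|\ \ge\ \frac{U/4-K^2/2-\log M-3}{2400}\ \ge\ \frac U{10^4}.
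\end{equation}

\smallskip
\noindent\textit{Step 3: this cannot happen in every epoch.} Let $P(d)=\sum_{a,a'\in A}|(a-a')^\top d|$. For real numbers $s,s'$ we have $\Ex_\xi|s+\xi s'|=\max\{|s|,|s'|\}$. So, in conditional expectation, the update of $d$ decreases no term of $P$, and it increases the term of a close pair by at least $|(a-a')^\top c_T|/\Theta-M$. By \eqref{sep} and $U/\Theta=M^4$, each epoch increases $\Ex P(d)$ by at least
\[
\frac{M^4}{10^4}-M^3\ge 9M^3 .
\]
After $E$ epochs, $\Ex P(d)\ge9M^{11}$. On the other hand, \eqref{moments} gives $\Ex P(d)\le M^2\cdot2M^9=2M^{11}$. This is a contradiction.
\end{proof}

We apply the lemma with one representative for each piece.

\begin{lemma}\label{lem:step}
For every center and every state, Step 1 of Algorithm~\ref{alg:prox} is well defined and makes $O(M^{187})$ oracle calls in expectation.
\end{lemma}

\begin{proof}
Each $q=c+\beta d$ in \eqref{scan} is a linear combination of directions $u$ from the current run. The absolute values of the coefficients sum to at most $T+KET/\Theta\le2\Lambda$. By induction and Lemma~\ref{lem:search}(b),
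\begin{equation}\label{qbounds}
\norm q\le1,\qquad \norm q_*\le2\Lambda .
\end{equation}
Thus Lemma~\ref{lem:search} applies to every call.

Let $\rho=5\Gamma$. For each scaled piece that meets the ball $\{\norm w\le\rho\}$, fix a point $w_i$ in the intersection and put $a_i=v(w_i)$. Let $A$ consist of $0$ and the vectors $\pm a_i$. This set has at most $M$ elements and does not depend on the signs.

Let $w$ lie in the ball and in the piece of $w_i$. Then $\norm{h'(w)-h'(w_i)}\le2\ell\rho$. The affine function $l_w-l_{w_i}$ is nonnegative at $w$ and nonpositive at $w_i$, so it vanishes at some point of the ball. Evaluating it at $0$ gives $|\alpha(w)-\alpha(w_i)|\le2\ell\rho^2$. From the identity
\[
v(w)-a_i=\frac{h'(w)-h'(w_i)+(\alpha(w_i)-\alpha(w))\,a_i}{1+\alpha(w)}
\]
and $2\ell\rho^2=50M^{-46}$, we conclude that for every $q$,
\begin{equation}\label{cluster}
|(v(w)-a_i)^\top q|\le50M^{-46}\big(\norm q+\norm q_*\big).
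\end{equation}
The right side is at most $M^{-45}$ when $q$ is a returned direction $u$, and at most $\frac12$ under \eqref{qbounds}.

Property (W1) follows from Lemma~\ref{lem:search}(b) and \eqref{cluster}. To verify (W2), let $q=c+\beta d$. Of the two line searches along $\pm q$, take one with the smaller step length, and let $v_j$ be its output. By \eqref{lsout} and \eqref{qbounds},
\[
\max_{a\in A}a^\top q\le\norm q_*\le(1+\ell)\big(1+|v_j^\top q|\big)\le|v_j^\top q|+\tfrac32 .
\]
If $v_j=0$, take $a'=0$. Otherwise $v_j=v(w)$ with $\norm w\le1$. Let $a_i$ represent a piece containing $w$, and choose $a'\in\{a_i,-a_i\}$ with $a'^\top q\ge0$. By \eqref{cluster} and Lemma~\ref{lem:search}(b),
\[
a'^\top q\ge|v_j^\top q|-\tfrac12,\qquad |a'^\top u|\le\frac1{2\Lambda}+M^{-45}\le T^{-1/2}.
\]
This proves (W2).

If a run stops, extend it formally with $u=0$. By Lemma~\ref{lem:walk}, each run stops with probability at least $\frac12$. The expected number of calls of Search is therefore at most $2ET=2M^{52}$.
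\end{proof}

It remains to count the executions of Step 1. We use a logarithmic barrier that the algorithm never evaluates. Given $\Omega\subset\R^n$, let $\mathcal I$ be the set of indices of the pieces that meet $\Omega$. For $i\in\mathcal I$ define
\[
f_i(y)=\sup_{z\in X_i\cap\Omega}\Big\{f(z)+f'(z)^\top(y-z)-\frac L2\norm{y-z}^2\Big\}\le f(y),
\]
and put
\begin{equation}\label{barrier}
\Psi(y,\sigma)=8m\log\sigma+\sum_{i\in\mathcal I}\log\big(\sigma+f(y)-f_i(y)\big).
\end{equation}
Note that $\Psi$ does not depend on the center $x$.

\begin{lemma}\label{lem:barrier}
Halving $\sigma$ decreases $\Psi$ by at most $7m$. Step 4 of Algorithm~\ref{alg:prox} keeps $\sigma$ positive. If $\Omega$ contains the closed ball of radius $\sqrt{\lambda\sigma}$ around $y$, then Step 4 increases $\Psi$ by at least $1$.
\end{lemma}

\begin{proof}
When $\sigma$ is halved, each argument of a logarithm in \eqref{barrier} keeps at least half of its value. The loss is at most $9m\log2\le7m$.

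For Step 4 we use the scaled variable. Let $s_0=1-\psi$ and
\[
s_i(w)=1-\tfrac12\norm w^2-\sup_z\Big\{l_z(w)-\frac\ell2\norm{w-z}^2\Big\},\qquad i\in\mathcal I,
\]
where $z$ ranges over the scaled copy of $X_i\cap\Omega$. Since $\ell\le1$, each $s_i$ is an infimum of concave functions and is therefore concave. Also $s_i\ge s_0$. Step 4 changes $\Psi$ by
\begin{equation}\label{change}
8m\log s_0(\theta\hat w)+\sum_{i\in\mathcal I}\log\frac{s_i(\theta\hat w)}{s_i(0)} .
\end{equation}

The trial point satisfies $\psi(w)\le b-1$. If $b\le\frac12$, then $\psi(\hat w)\le-\frac12$, so $\psi(\hat w/2)\le-\frac14$ and $\theta=\frac12$. If $b>\frac12$, then $\psi(\hat w)\le(b-1)/(2b)<\frac12$ and $\bar v^\top\hat w=-\Gamma/2$. In both cases $s_i(\hat w)>0$ for all $i\in\mathcal I\cup\{0\}$, and by concavity
\begin{equation}\label{concave}
s_i(\theta\hat w)\ge(1-\theta)s_i(0)+\theta s_i(\hat w)>0 .
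\end{equation}
In particular, the new $\sigma$ is positive.

\smallskip
\noindent\textit{Case 1: $\theta=\frac12$.} Here $s_0(\theta\hat w)\ge\frac54$. By \eqref{concave}, the change \eqref{change} is at least $8m\log\frac54-m\log2\ge1$.

\smallskip
\noindent\textit{Case 2: $\theta=\frac1{18m}$.} Here $b>\frac12$. Strong convexity gives
\[
-\tfrac14<\psi(\hat w/2)\le\tfrac12\psi(\hat w)-\tfrac18\norm{\hat w}^2,
\]
so $\norm{\hat w}\le2$. Since $\bar v^\top\hat w=-\Gamma/2$, some $v_j$ satisfies $v_j^\top\hat w\le-\Gamma/(2N)$. Write $v_j=v(\tilde w)$ with $\norm{\tilde w}\le1$, and let $i$ be the index of a piece containing $\tilde w$. By the hypothesis on $\Omega$, we have $i\in\mathcal I$ and
\[
s_i(0)\le1+\alpha(\tilde w)+\ell/2\le2(1+\alpha(\tilde w)).
\]
For any $z$ in the same piece, $l_z(\tilde w)\le l_{\tilde w}(\tilde w)$. Therefore
\[
l_z(\hat w)-l_{\tilde w}(\hat w)\le\ell\norm{z-\tilde w}\norm{\hat w-\tilde w}\le\frac\ell2\norm{z-\hat w}^2+\frac{3\ell}2\norm{\hat w-\tilde w}^2 .
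\]
The last term is at most $1$. Using $\norm{\hat w}\le2$ and \eqref{cut}, we obtain
\[
s_i(\hat w)\ge1-l_{\tilde w}(\hat w)-3\ge(1+\alpha(\tilde w))\Big(1+\frac\Gamma{2N}\Big)-3\ge(1+\alpha(\tilde w))\frac\Gamma{4N}\ge\frac\Gamma{8N}\,s_i(0).
\]
By \eqref{concave}, the change \eqref{change} is at least
\[
\log\frac{\theta\Gamma}{8N}+9m\log(1-\theta)\ge\log\frac M{360}-1\ge1 .\qedhere
\]
\end{proof}

We can now bound the cost of a whole sequence of evaluations of the MYR. The size of the subgradients is paid for only once.

\begin{theorem}\label{thm:prox}
Let Algorithm~\ref{alg:prox} be called a given number of times, with given tolerances $\varepsilon_j$ and with centers $x_j$ that may depend on earlier outputs. The first call starts from $(y_0,\sigma_0)$, and each later call starts from the state returned by the previous one. Suppose that there are constants $\varrho$ and $\Delta_j\le\varrho^2/\lambda$ such that
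\[
\norm{x_j-x^\star}\le\varrho\qquad\text{and}\qquad \tau-F(x_j)\le\Delta_j
\]
always hold at the start of call $j$. Then, almost surely, each call terminates and returns an $\varepsilon_j$-proximal point of $x_j$. The expected total number of oracle calls is
\begin{equation}\label{total}
O(M^{188})\Big[\sum_j\log\Big(2+\frac{\Delta_j}{\varepsilon_j}\Big)+\log\Big(2+\frac{\varrho^2/\lambda+G\varrho}{\sigma_0}\Big)\Big].
\end{equation}
\end{theorem}

\begin{proof}
The output is an $\varepsilon_j$-proximal point by Lemma~\ref{lem:search}(a) and the test $5\sigma\le\varepsilon_j$.

During call $j$, the level changes only when $\sigma$ is halved. Just before a halving, Lemma~\ref{lem:search}(a) gives
\[
\varepsilon_j/5<\sigma\le\tau-F(x_j)<6\sigma .
\]
The halving lowers $\tau$ by $\sigma/2$, so it multiplies $\tau-F(x_j)$ by at most $\frac{11}{12}$. The number $H_j$ of halvings in call $j$ is therefore $O(\log(2+\Delta_j/\varepsilon_j))$.

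At all times $\sigma\le\tau-F(x_j)\le\varrho^2/\lambda$. Hence $\sqrt{\lambda\sigma}\le\varrho$, and \eqref{strong} gives $\norm{y-p(x_j)}\le\sqrt2\varrho$. Since $\norm{p(x_j)-x^\star}\le\varrho$, Lemma~\ref{lem:barrier} applies throughout when $\Omega$ is the closed ball of radius $4\varrho$ around $x^\star$. For $y,z\in\Omega$, convexity and \eqref{defG} give
\[
f(y)-f(z)-f'(z)^\top(y-z)\le(f'(y)-f'(z))^\top(y-z)\le16\varrho(G+4L\varrho).
\]
So every argument of a logarithm in \eqref{barrier} is always at most
\[
\varrho^2/\lambda+16G\varrho+96L\varrho^2\le Z,\qquad Z=2\varrho^2/\lambda+16G\varrho .
\]
Initially, each argument is at least $\sigma_0$. A change of center does not change $\Psi$. By Lemma~\ref{lem:barrier}, Step 4 is executed at most
\[
7m\sum_jH_j+9m\log(Z/\sigma_0)
\]
times in all, whatever the random signs are. Each execution of Step 1 is followed by Step 4, by a halving, or by the end of a call. Its conditional expected cost is $O(M^{187})$ by Lemma~\ref{lem:step}. This proves \eqref{total}.
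\end{proof}

The analysis of the outer iteration is standard \cite{guler,slb,lmh}. We include it because we also need bounds on the centers and the initial levels.

\begin{lemma}\label{lem:outer}
In Algorithm~\ref{alg:outer}, suppose that $\norm{y_0-\bar x}\le R$ for a minimizer $\bar x$ of $f$. Then all $x_k$, $y_k$, and $z_k$ lie within distance $2R$ of $\bar x$, and
\begin{equation}\label{accel}
f(y_k)-f^\star\le\frac{8R^2}{\lambda(k+1)^2},\qquad 1\le k\le J .
\end{equation}
For $k\ge1$, the call with center $x_k$ starts with $\tau-F(x_k)\le11R^2/\lambda$.
\end{lemma}

\begin{proof}
Write $e_k=f(y_k)-f^\star$. Put $Q_0=\norm{z_0-\bar x}$ and
\[
Q_k=\big(2\lambda e_k/\theta_{k-1}^2+\norm{z_k-\bar x}^2\big)^{1/2},\qquad k\ge1 .
\]
Fix $k$ and let $z=(1-\theta_k)y_k+\theta_k\bar x$. Since $y_{k+1}=(1-\theta_k)y_k+\theta_kz_{k+1}$, we have
\[
z-x_k=\theta_k(\bar x-z_k),\qquad z-y_{k+1}=\theta_k(\bar x-z_{k+1}).
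\]
Combine $f(y_{k+1})\le F(x_k)+\delta^2/(2\lambda)$ with \eqref{strong} at $z$ and the convexity of $f$. This gives
\[
2\lambda e_{k+1}+\norm{z-p(x_k)}^2\le2\lambda(1-\theta_k)e_k+\theta_k^2\norm{z_k-\bar x}^2+\delta^2\le\theta_k^2Q_k^2+\delta^2 .
\]
The last step uses $\theta_0=1$ and, for $k\ge1$, $(1-\theta_k)/\theta_k^2\le1/\theta_{k-1}^2$. As $\norm{y_{k+1}-p(x_k)}\le\delta$, the triangle inequality yields $\theta_kQ_{k+1}\le\theta_kQ_k+2\delta$. Summing,
\[
Q_k\le R+\delta\sum_{i=0}^{J-1}(i+2)\le2R .
\]
This proves \eqref{accel} and the bound on $z_k$. The points $x_k$ and $y_k$ are convex combinations of $z_0,\dots,z_k$, so they obey the same bound. Finally, for $k\ge1$ the stopping test of Algorithm~\ref{alg:prox} gives $\sigma_k\le\delta^2/(10\lambda)$. Hence
\[
\tau-F(x_k)\le\sigma_k+e_k+\frac{\norm{y_k-x_k}^2}{2\lambda}\le\frac{(1+2+8)R^2}{\lambda}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:global}
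Let Assumption~\ref{ass:pw} hold, and let $\norm{y_0-x^\star}\le R$ and $\varepsilon>0$. Run Algorithm~\ref{alg:outer} with $\sigma_0=R^2/\lambda$ and $J=\lceil R\sqrt{8/(\lambda\varepsilon)}\,\rceil$. The method has fixed storage and almost surely returns a point $y$ with $f(y)-f^\star\le\varepsilon$. Its expected number of oracle calls is
\[
O(m^{224})\Big[\chi\log\chi+\log\Big(2+\frac G{LR}\Big)\Big],\qquad \chi=2+R\sqrt{L/\varepsilon},
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}
The storage claim is Remark~\ref{rem:storage}, and the accuracy follows from \eqref{accel}. The first call has $x_0=y_0$, so by \eqref{defG} it starts with
\[
\tau-F(x_0)\le\sigma_0+f(y_0)-f^\star\le R^2/\lambda+(G+LR)R\le2R^2/\lambda+GR .
\]
By Lemma~\ref{lem:outer}, Theorem~\ref{thm:prox} applies with $\varrho=7R+\sqrt{\lambda GR}$. In every call after the first, $\Delta_j/\varepsilon_j\le22(J+1)^4$. In the first, this ratio is at most $2(2+\lambda G/R)(J+1)^4$. Since $\lambda\le1/L$, the bracket in \eqref{total} is
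\[
O\Big(J\log(J+1)+\log\Big(2+\frac G{LR}\Big)\Big).
\]
It remains to note that $J=O(M^{35}\chi)$, $\log(J+1)=O(M\log\chi)$, and $M=O(m)$.
\end{proof}

\subsection{Linear convergence rate under quadratic growth}

Let $X^\star$ be the set of minimizers of $f$. The following condition is weaker than the strong convexity assumed in \cite{jk}.

\begin{assumption}\label{ass:qg}
There is $\mu>0$ such that $f(x)-f^\star\ge\frac\mu2\dist(x,X^\star)^2$ for all $x\in\R^n$.
\end{assumption}

\begin{theorem}\label{thm:linear}
Let Assumptions~\ref{ass:pw} and~\ref{ass:qg} hold, and let $\norm{y_0-x^\star}\le R$. Starting from the state $(y_0,R^2/\lambda)$, run Algorithm~\ref{alg:outer} repeatedly, each time from the state last returned. In cycle $t=0,1,\dots$ use the radius $R_t=2^{-t}R$ and $J=\lceil8/\sqrt{\lambda\mu}\,\rceil$. The method has fixed storage, and the point $y^{(t)}$ obtained after $t\ge1$ cycles satisfies
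\begin{equation}\label{linear}
f(y^{(t)})-f^\star\le\frac{\mu R^2}2\,4^{-t},\qquad \dist(y^{(t)},X^\star)\le2^{-t}R .
\end{equation}
The expected number of oracle calls needed to reach $f(y^{(t)})-f^\star\le\varepsilon$ is
\[
O(m^{224})\Big[\sqrt\kappa\,\log\kappa\,\log\Big(2+\frac{\mu R^2}\varepsilon\Big)+\log\Big(2+\frac G{LR}\Big)\Big],\qquad \kappa=2+\frac L\mu ,
\]
where the implied constant is absolute.
\end{theorem}

\begin{proof}
Put $y^{(0)}=y_0$, and suppose that $\dist(y^{(t)},X^\star)\le R_t$. Apply Lemma~\ref{lem:outer} with $\bar x$ the minimizer nearest to $y^{(t)}$. It gives
\[
f(y^{(t+1)})-f^\star\le\frac{8R_t^2}{\lambda J^2}\le\frac{\mu R_t^2}8=\frac\mu2R_{t+1}^2 .
\]
By Assumption~\ref{ass:qg}, $\dist(y^{(t+1)},X^\star)\le R_{t+1}$. Thus \eqref{linear} follows by induction, and $O(\log(2+\mu R^2/\varepsilon))$ cycles suffice.

We apply Theorem~\ref{thm:prox} once, to the calls of all these cycles. By Lemma~\ref{lem:outer}, the centers and the output of cycle $t$ lie within distance $3R_t$ of $y^{(t)}$. All centers therefore lie within distance $7R$ of $x^\star$. For $t\ge1$, the first call of cycle $t$ has center $x=y^{(t)}$. By \eqref{accel} and the stopping test in the previous cycle, it starts with
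\[
\tau-F(x)\le\sigma+f(y^{(t)})-f^\star\le\frac{R_t^2}{\lambda}+\frac{2R_{t-1}^2}\lambda\le\frac{11R_t^2}\lambda .
\]
The remaining calls are covered by Lemma~\ref{lem:outer} and by the proof of Theorem~\ref{thm:global}. So we may again take $\varrho=7R+\sqrt{\lambda GR}$, and $\Delta_j/\varepsilon_j\le22(J+1)^4$ in every call but the very first. The bracket in \eqref{total} is
\[
O\Big(J\log(J+1)\log\Big(2+\frac{\mu R^2}\varepsilon\Big)+\log\Big(2+\frac G{LR}\Big)\Big).
\]
Since $J=O(M^{35}\sqrt\kappa)$ and $\log(J+1)=O(M\log\kappa)$, the result follows.
\end{proof}

\begin{remark}
The choice of $\lambda$ in \eqref{params} does not restrict the evaluation of the MYR. For any $\lambda'>0$, the function $f+\norm{\cdot-x}^2/(2\lambda')$ satisfies Assumption~\ref{ass:pw} with constant $L+1/\lambda'$ and Assumption~\ref{ass:qg} with $\mu=1/\lambda'$. Theorem~\ref{thm:linear} then supplies its approximate minimizers at a linear rate, with $\kappa=3+\lambda'L$.
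\end{remark}

\begin{remark}
Apart from the factors $\log\chi$ and $\log\kappa$, the dependence on $\varepsilon$ and $\kappa$ in Theorems~\ref{thm:global} and~\ref{thm:linear} matches the classical dimension-free lower bounds for a single smooth piece \cite{ny,nesterov}. Some polynomial dependence on $m$ is also unavoidable, since the classical example $\max_{i\le m}x_i+\frac12\norm x^2$ requires $\Omega(m)$ calls. We have not determined the best exponent of $m$ under fixed storage, or whether randomization is needed. Our analysis also assumes exact arithmetic and gives no bound on the number of bits.
\end{remark}

\end{document}
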